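\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\ii}{\mathrm{i}}

\title{Weak Volatility Factors in High-Dimensional It\^o Models:\\
The Computational Threshold for Arbitrary Volatility Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a weak volatility factor can be learned from its dynamics.
For one factor whose bounded volatility fluctuations have an arbitrary law, the answer is given by a univariate testing problem: whether the cross-sectional sum of squared returns can be told from its law under constant volatility.
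The smallest mean squared error of low-degree estimators of the loading equals one minus the total variation distance in this problem, up to a polylogarithmic change in the number of assets.
No stationarity, mixing or Markov property is needed.
The bound is attained by principal components of returns weighted by volatility forecasts.
For the multi-factor SV-It\^o model with microstructure noise and an unknown, non-sparse idiosyncratic matrix, we find the number $n_*$ of days that is statistically required.
A polynomial-time method estimates and predicts consistently from about $n_*^2$ days, and low-degree methods need that many.
Non-diagonal factor volatility removes this gap as soon as one exposed portfolio is known.
\end{abstract}

\section{Introduction}

Forecasts of large volatility matrices are a basic input to risk management and portfolio choice.
High-frequency data measure each day's matrix $\Gamma_k$, and low-frequency models describe how it moves from day to day.
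For a large number $p$ of assets, the two are joined by a factor structure $\Gamma_k=L\Psi_kL^\top+\Gamma^s$ in which only the small matrix $\Psi_k$ changes over time.
Examples include the matrix factor model (Tao et al., 2011), the factor GARCH-It\^o model (Kim and Fan, 2019), and the SV-It\^o model (Kim, Song and Wang, 2020).
The last of these lets $\Psi_k$ follow a non-diagonal autoregression.
Following Tao et al.\ (2011), it estimates $L$ from the sample variance of the daily realized volatility matrices, so that factors are recognized by their variation over time.

In principle, this approach can find factors that static principal components cannot see.
However, like most work on large factor models (Fan et al., 2013; A\"it-Sahalia and Xiu, 2017; Dai et al., 2019), Kim, Song and Wang (2020) assume pervasive factors and a sparse $\Gamma^s$.
A single day's matrix then reveals the loading space, and the dynamics are not needed to find it.
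For a weak factor, whose variance is no larger than the idiosyncratic eigenvalues (Onatski, 2012), and an unrestricted $\Gamma^s$, the dynamics are the only source of information.
We ask when they suffice.

Two neighboring problems suggest that computation is an obstacle.
If the errors of the realized matrices had independent Gaussian entries, we would face tensor principal component analysis, which has a gap between statistical and computational limits (Richard and Montanari, 2014; Zhang and Xia, 2018; Han et al., 2024).
If returns were independent and identically distributed, we would face non-Gaussian or independent component analysis, where efficient methods appear to need $p^2$ observations instead of $p$ (Diakonikolas et al., 2017; Mao and Wein, 2021; Dudeja and Hsu, 2024; Auddy and Yuan, 2025).
These lower bounds use independent samples or a specially chosen signal.
They do not say how the threshold depends on a given dynamic law, which for volatility may involve persistence, seasonality, breaks and rare crises.

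In this paper, we find the threshold for every such law.
Let $\Delta_d$ be the total variation distance between the given volatility model and constant volatility when only the sum of the squared standardized returns of $d$ assets is observed.
Let $\mathcal R_K\in[0,1]$ be the smallest mean squared error for the loading among estimators of degree $K$.
For one factor with bounded fluctuations and $K\ge2\lceil\log p\rceil$, Theorem \ref{thm:main} gives
\[
1-\Delta_{\lfloor p/K^6\rfloor}-o(1)\ \le\ \mathcal R_K\ \le\ 1-\Delta_{\lceil p\log^9p\rceil}+o(1),\qquad 3K^6\le p\to\infty .
\]
Thus the high-dimensional estimation problem reduces to a test on one univariate time series.

We then treat the SV-It\^o model with several factors, $n$ days, and $m$ noisy prices per day.
For fixed factor strength and noise level, the loadings can be learned when $p\ll n\sqrt m$, and this order cannot be improved.
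A polynomial-time method succeeds when $p\ll\sqrt{nm}$, and low-degree methods stop there.
We also show that the non-diagonal structure advocated by Kim, Song and Wang (2020) has a computational benefit that independent factors lack.

We measure computation by polynomial degree, as in Hopkins (2018), Kunisky et al.\ (2022), and Schramm and Wein (2022).
Our lower bounds are unconditional theorems about the stated classes of estimators.
For general polynomial-time algorithms they are the customary evidence of hardness, not a proof.
Li (2026) gives a different transfer from detection to recovery, based on the low-degree heuristic.

Section \ref{sec:model} introduces the models.
Section \ref{sec:loading} establishes the threshold for arbitrary dynamics.
Section \ref{sec:predict} studies estimation and prediction in the SV-It\^o model.
Section \ref{sec:concl} concludes, and Section \ref{sec:proof} contains all proofs.

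\section{Factor-based It\^o models with weak factors}\label{sec:model}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|Z\|_{L^s}=(\E|Z|^s)^{1/s}$.
The rising factorial is $(a)_k$.
The positive constants $c$ and $C$ vary from line to line.
They are absolute in Section \ref{sec:loading}, and may depend on the fixed SV-It\^o parameters elsewhere.

\subsection{The SV-It\^o model}

Let the log prices $X_t\in\mathbb R^p$ satisfy
\begin{equation}\label{eq:ito}
dX_t=L\sigma_t^\top dB_t+\vartheta_t^\top dW_t,\qquad
\Sigma_t=\sigma_t^\top\sigma_t,\qquad \Psi_k=\int_{k-1}^k\Sigma_t\,dt,
\end{equation}
where $L$ is $p$-by-$r$, and $\Sigma$ and the Brownian motions $B$ and $W$ are mutually independent.
The matrix $\vartheta_t$ is non-random and has period one.
The daily volatility matrix is therefore $\Gamma_k=L\Psi_kL^\top+\Gamma^s$.
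In the SV-It\^o model, for $t=k-1+u$ with $0<u\le1$,
\begin{equation}\label{eq:sv}
\Sigma_t=(1-u)\Sigma_{k-1}+u\Big(\alpha_0\alpha_0^\top+\sum_{j=2}^q\alpha_j\Psi_{k-j+1}\alpha_j^\top\Big)
+\alpha_1\Big(\int_{k-1}^t\Sigma_s\,ds\Big)\alpha_1^\top+R_t .
\end{equation}
Here $R_t=(1-u)Z_tZ_t^\top$, $Z_t=\nu^\top(B^1_t-B^1_{k-1})$, and $B^1$ is a further Brownian motion.

\begin{proposition}\label{prop:sv}
Let $\sum_{j=1}^q\|\alpha_j\|_2^2<1$ and $\det\nu\ne0$.
Then \eqref{eq:sv} has a continuous solution that is stationary and ergodic under integer shifts and has the following properties.
\begin{enumerate}
\item[(a)] The entries of $\Sigma_t$ are polynomials of degree two in $B^1$.
Their covariances at times $s$ and $t$ are bounded by $Ce^{-c|t-s|}$, and $\sup_{0\le t\le1}\|\Sigma_t\|_2$ has all moments.
\item[(b)] $\mathrm{vech}(\Psi_k)$ is an autoregression of order $q$ with i.i.d.\ innovations whose covariance matrix is nonsingular.
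\item[(c)] The $r$-by-$r$ matrix $\Cov(\Tr\Psi_k,\Psi_k)$ is positive definite.
\end{enumerate}
\end{proposition}

The autoregressive form in (b) is Proposition 2.1 of Kim, Song and Wang (2020).

\subsection{One factor with arbitrary dynamics}

Now drop \eqref{eq:sv}, and take $r=1$ and $\vartheta$ constant.
Let $\Gamma=\bar\sigma^2LL^\top+\Gamma^s$ be the volatility matrix at the long-run level $\bar\sigma^2$, with $\Gamma^s$ positive definite.
Given the volatility path, the $N=nm$ standardized returns $x_j=\sqrt m\,\Gamma^{-1/2}(X_{j/m}-X_{(j-1)/m})$ are independent, and
\begin{equation}\label{eq:one}
x_j\sim N(0,I_p+\xi_jvv^\top),\qquad j=1,\dots,N .
\end{equation}
Here $v$ is the unit vector along $\Gamma^{-1/2}L$, and
\[
\xi_j=L^\top\Gamma^{-1}L\,\Big(m\int_{(j-1)/m}^{j/m}\Sigma_t\,dt-\bar\sigma^2\Big).
\]
When $\Gamma^s$ is unrestricted, knowledge of $\Gamma$ says nothing about $v$.
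We therefore study \eqref{eq:one} with $v$ uniform on the unit sphere, $p\ge2$.
The vector $\xi\in(-1,\infty)^N$ is independent of $v$ and has an arbitrary known law, which may depend on $N$ and $p$.

\section{Factor loading estimation}\label{sec:loading}

\subsection{The estimator class and a univariate test}

Let $y_j=|x_j|^2$.
An \emph{estimator of degree $K$} is a $p$-by-$p$ matrix $F$ whose entries are polynomials of degree at most $K$ in $x_1,\dots,x_N$, with coefficients that are arbitrary measurable functions of $y=(y_1,\dots,y_N)$.
Define
\[
\mathcal R_K=\inf_F\E\|F-vv^\top\|_F^2
\]
over this class.
The estimator $F=0$ has risk one.

The class is larger than the usual low-degree class, because it permits unlimited computation on $y$.
It contains the $l$th power of the matrix used by Tao et al.\ (2011), which has degree $4l$.
It also contains versions of that matrix with lags, self-normalized returns, or truncation of large returns.
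Power iteration with a constant eigenvalue ratio needs $l$ of order $\log p$.

For an integer $d$, let
\[
y_j^{(d)}=(1+\xi_j)g_{j1}^2+g_{j2}^2+\dots+g_{jd}^2,
\]
where the $g_{ji}$ are independent standard normal variables.
Let $\Delta_d$ be the total variation distance between the law of $(y_j^{(d)})_{j\le N}$ and that of $N$ independent $\chi^2_d$ variables.
Then $1-\Delta_d$ is the smallest sum of error probabilities in testing for constant volatility from the total squared return of $d$ assets.
It is nondecreasing in $d$.

\subsection{Forecast-weighted principal components}

Compute the one-step forecasts
\[
\mu_j=\E(\xi_j\mid y_1,\dots,y_{j-1}),\qquad \rho_j=\E(\xi_j^2\mid y_1,\dots,y_{j-1}),
\]
and put $e_j=\mu_j^2+\rho_j^2/p$ and $S_j=e_1+\dots+e_j$.
For a level $S$, let $\tau$ be the first $j$ with $S_j\ge S$, and let $\tau=N$ if there is none.
Define
\begin{equation}\label{eq:M}
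M=\sum_{j\le\tau}\{\mu_j+\rho_j\,\omega(y_j)\}\Big(x_jx_j^\top-\frac{y_j}pI_p\Big),
\end{equation}
where
\[
\omega(y)=\frac1{3\sqrt p}\,\mathrm{Im}\Big\{(1-2\ii/\sqrt p)^{p/2+2}e^{\ii y/\sqrt p}\Big\}.
\]
Let $\hat v$ be a unit eigenvector of $M$ for its largest eigenvalue.

\begin{remark}
The weight $\mu_j$ exploits predictable volatility.
The bounded weight $\omega$ exploits the kurtosis caused by unpredictable volatility.
Weighting a covariance matrix by a function of the norm goes back to Cardoso (1989); see also Hopkins et al.\ (2016), Tan and Vershynin (2018), and, for lagged versions, Matilainen et al.\ (2015).
The new ingredient is that the weights come from the nonlinear filter of the dynamic model.
This filter is univariate.
It is the usual forward recursion for a finite-state Markov model, although we do not claim that it is fast for every law.
\end{remark}

\subsection{The computational threshold}

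The following non-asymptotic theorem is our main result.

\begin{thm}\label{thm:main}
Consider the model \eqref{eq:one} with any $N$ and any law of $\xi$.
\begin{enumerate}
\item[(a)] For all $K\ge1$ and $3\le d\le p/2$,
\[
\mathcal R_K\ge1-\Delta_d-C(K^5d/p)^{1/6}.
\]
\item[(b)] Suppose that $\max_j|\xi_j|\le1/2$ a.s.\ and $p\le d\le p^2$.
For all $K\ge2\lceil\log p\rceil$,
\[
\mathcal R_K\le1-\Delta_d+C(p\log^8p\,/d)^{1/3}.
\]
Moreover, with $S=p^{2/3}d^{1/3}$, we have $\E(\hat v^\top v)^2\ge\Delta_d-C(p/d)^{1/3}$.
\end{enumerate}
\end{thm}

\begin{remark}
Suppose that $\Delta_d$ falls from one to zero around $d=d_*$.
Then $\hat v$ is consistent for $p\ll d_*$, and no estimator of degree $K$ has nontrivial risk for $p\gg K^5d_*$.
The theorem also covers laws for which $\Delta_d$ stays at an intermediate value, as happens when a revealing crisis occurs only with some probability.
Part (a) needs no moment condition.
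It is stated in total variation, so rare volatility paths, which can make the usual low-degree likelihood norm diverge, do not affect it.
\end{remark}

The next proposition computes $d_*$ for persistent and possibly rare episodes.

\begin{proposition}\label{prop:ex}
Divide the sample into $G$ spells of $h$ returns.
Independently across spells, let $\xi_j$ equal $a$, $-a$ or $0$ throughout a spell, with probabilities $\varpi/2$, $\varpi/2$ and $1-\varpi$.
Let $0<a\le1/2$, $G\varpi\to\infty$, and $d_*=ha^2(1+\varpi\sqrt G)$.
Then $\Delta_d\to0$ if $d/d_*\to\infty$, and $\Delta_d\to1$ if $d\log^2G/d_*\to0$.
\end{proposition}

\begin{remark}
For fixed $N=Gh$, longer spells raise $d_*$.
The autocovariance of $\xi$ depends on $(a,\varpi)$ only through $\varpi a^2$, whereas $d_*$ grows further when the same variance is concentrated in fewer than $\sqrt G$ spells.
Hence the threshold is not determined by second-order dynamics.
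\end{remark}

\section{Large volatility matrix prediction}\label{sec:predict}

We return to the SV-It\^o model.
Neither the average volatility matrix nor the law of the volatility is known in this section.
We observe the increments of $Y_{i/m}=X_{i/m}+\epsilon_i$, $0\le i\le nm$.

\begin{assumption}\label{ass}~
\begin{enumerate}
\item[(a)] $\Sigma$ is the process of Proposition \ref{prop:sv}, with fixed parameters and known $r$ and $q$.
\item[(b)] $L=\sqrt\lambda\,V$, where $V^\top V=I_r$ and $0<\lambda\le(2\sup_t\|\E\Sigma_t\|_2)^{-1}$.
Also $\|\vartheta_t\|_2\le1$.
\item[(c)] The $\epsilon_i$ are i.i.d.\ $N(0,\Omega)$, independent of $(\Sigma,B,W)$, and $\|\Omega\|_2\le\eta$ for a known $\eta\in[0,1]$.
\item[(d)] With $m_*=m/\sqrt{1+\eta m}$, we have $n\to\infty$ and $\kappa=m_*\lambda^2\to\infty$.
\end{enumerate}
\end{assumption}

\begin{remark}
Part (b) replaces both the pervasive condition $\lambda=p$ and the sparsity condition.
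The number $m_*$ is the effective daily sample size, of order $\sqrt m$ for fixed $\eta>0$.
Part (d) says that the daily fluctuation could be measured if $V$ were known.
\end{remark}

Put $n_*=p/\kappa$.
The targets are $VV^\top$ and the dynamic part of the optimal forecast,
\[
D_{n+1}=\E(\Gamma_{n+1}\mid\Sigma_t,\,t\le n)-\E\Gamma_{n+1}=O_p(\lambda).
\]

We pre-average over disjoint blocks (Podolskij and Vetter, 2009).
Let $b=\lceil\sqrt{1+\eta m}\,\rceil$ and $J=2\lfloor m/(4b)\rfloor\asymp m_*$.
For $j\le J$ and $t_{kj}=k-1+2b(j-1)/m$, set
\[
x_{kj}=\Big\{\frac{3m}{b(2b^2+1)}\Big\}^{1/2}\sum_{i=1}^b\big(Y_{t_{kj}+(b+i)/m}-Y_{t_{kj}+i/m}\big).
\]
Let $\hat\Gamma_k^{(1)}$ and $\hat\Gamma_k^{(2)}$ be the averages of $x_{kj}x_{kj}^\top$ over odd and even $j$.
For $f\in\mathbb R^n$ with mean $\bar f$, put
\[
\mathbb T(f)=\frac1n\sum_{k=1}^n(f_k-\bar f)\,\hat\Gamma_k^{(2)},
\]
and let $\hat V$ hold its $r$ leading eigenvectors.
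The \emph{trace estimator} uses $f_k=\Tr\hat\Gamma_k^{(1)}$ and runs in polynomial time.
The \emph{search estimator} uses an $f\in[-1,1]^n$ that maximizes the $r$th largest eigenvalue of $\mathbb T(f)$.

For prediction, compute $\hat V$ from the first half of the days.
On the second half, fit an autoregression of order $q$ with intercept to $\mathrm{vech}(\hat V^\top\hat\Gamma_k^{(2)}\hat V)$ by least squares, as in Kim, Song and Wang (2020).
Let $\hat H$ be the fitted forecast minus the sample mean, and set $\hat D_{n+1}=\hat V\hat H\hat V^\top$.

The lower bounds use the following submodel of Assumption \ref{ass}:
\begin{equation}\label{eq:lf}
V\text{ is uniformly distributed},\qquad \vartheta_t^\top\vartheta_t=I_p-\lambda V(\E\Sigma_t)V^\top,\qquad\Omega=\eta I_p .
\end{equation}

\begin{thm}\label{thm:sv}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(a)] If $n/n_*^2\to\infty$, the trace estimator satisfies
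\[
\|\hat V\hat V^\top-VV^\top\|_F=o_p(1),\qquad\|\hat D_{n+1}-D_{n+1}\|_F=o_p(\lambda).
\]
\item[(b)] If $n/n_*\to\infty$, the search estimator satisfies the same conclusions.
\item[(c)] If $K^{10}n/n_*^2\to0$, then under \eqref{eq:lf}, uniformly over matrices $F$ with $p$ rows whose entries are polynomials of degree at most $K$ in all the observed returns,
\[
\E\|V^\top F\|_F^2=o(1)\E\|F\|_F^2 .
\]
Consequently, $\E\|F-D\|_F^2\ge(1-o(1))\E\|D\|_F^2$ for $D=VV^\top$ and for $D=D_{n+1}$.
\item[(d)] If $n/n_*\to0$, then under \eqref{eq:lf} every estimator with $\hat V^\top\hat V=I_r$ has $\E\|\hat V^\top V\|_F^2\to0$.
\end{enumerate}
\end{thm}

\begin{remark}
In the range $n_*\ll n\ll n_*^2/K^{10}$, the data determine the dynamic part of tomorrow's forecast, but no forecast of degree $K$ improves on the constant one.
The intraday pattern of $\vartheta_t$ in \eqref{eq:lf} matters.
A known seasonal pattern peculiar to the factor would be predictable, and the weights $\mu_j$ in \eqref{eq:M} would use it.
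\end{remark}

The last result separates non-diagonal factor volatility from independent factors.

\begin{thm}\label{thm:nd}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(a)] Suppose that a non-random unit vector $w$ with $\liminf|V^\top w|>0$ is known, and that $n_*\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.
Form the matrix with columns $\hat\Gamma_k^{(2)}w$, $k\le n$, centered over $k$.
Its $r$ leading left singular vectors $\hat V$ satisfy $\|\hat V\hat V^\top-VV^\top\|_F=o_p(1)$.
\item[(b)] Replace $\Sigma$ by a diagonal matrix of $r$ independent scalar SV-It\^o processes, and write $V=(v_1,\dots,v_r)$.
If $K^{10}n/n_*^2\to0$, then under \eqref{eq:lf} we have $\E|F^\top v_r|^2=o(1)\E\|F\|_F^2$ for polynomials $F$ of degree at most $K$, even if their coefficients depend on $v_1,\dots,v_{r-1}$.
\end{enumerate}
\end{thm}

\begin{remark}
Time-varying covariances between factors let one known direction reveal all the others at nearly the statistical limit.
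This resembles the staircase effect of Abbe et al.\ (2022) in regression.
\end{remark}

\section{Conclusion}\label{sec:concl}

Up to polylogarithmic factors in the dimension, low-degree methods can learn a weak volatility factor exactly when its dynamics are detectable in the total squared return.
The optimal method uses the dynamic model before the loadings are estimated, which reverses the usual order of the two steps.
In the SV-It\^o model, the restriction to low degree squares the required number of days.
Our characterization for arbitrary laws concerns one factor and a known average matrix, and our models exclude leverage.
A characterization for several interacting factors with an arbitrary joint law remains open.

\section{Proofs}\label{sec:proof}

\subsection{Preliminaries}

We use Bernstein's inequality, $1/4$-nets of the sphere with at most $9^p$ points, the Davis--Kahan theorem and Chevet's inequality in their standard forms (Vershynin, 2018).
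We also use three known facts.

\begin{itemize}
\item[(F1)] \emph{Hypercontractivity.}
A Hilbert-space-valued polynomial $F$ of degree $k$ satisfies $\|F\|_{L^s}\le(s-1)^{k/2}\|F\|_{L^2}$ for $s\ge2$.
This holds for Gaussian variables (Janson, 1997) and for independent uniform points on spheres.
The latter case follows by tensorization from Beckner (1992): the Poisson operator, which multiplies harmonics of degree $k$ by $(s-1)^{-k/2}$, is a contraction from $L^2$ to $L^s$.
\item[(F2)] \emph{Anti-concentration} (Carbery and Wright, 2001, Theorem 8).
Under a log-concave probability measure, a real polynomial $h$ of degree at most $k$ satisfies $\Pr(|h|\le t)\le Ck(t/\E|h|)^{1/k}$.
\item[(F3)] If $\|A\|_2,\|A'\|_2<1$, the densities of $N(0,I+A)$ and $N(0,I+A')$ relative to $N(0,I)$ have inner product $\det(I-AA')^{-1/2}$.
\end{itemize}

\begin{lemma}\label{lem:level}
In either setting of (F1), let $F$ and $G$ have degrees at most $K$ and $2k$. Then
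\[
\E(|F|^2|G|)\le e\,(2K)^k\,\|F\|_{L^2}^2\|G\|_{L^2}.
\]
\end{lemma}

\begin{proof}
By H\"older's inequality, the left side is at most $\|F\|^2_{L^{2+1/K}}\|G\|_{L^{2K+1}}$.
Apply (F1) and $(1+1/K)^K\le e$.
\end{proof}

\begin{lemma}\label{lem:chi}
Let $\ell_x$ be the density of $y_j^{(d)}$ given $\xi_j=x$, relative to $\chi^2_d$.
For $|x|,|x'|\le1/2$, we have $\langle\ell_x,\ell_{x'}\rangle\le1+xx'/(2d)+3(xx')^2/d^2$.
\end{lemma}

\begin{proof}
The function $\ell_x(|\cdot|^2)$ is the average, over uniform unit vectors $w$, of the relative density of $N(0,I_d+xww^\top)$.
By (F3), the inner product is $\E(1-xx't^2)^{-1/2}$, where $t=w^\top w'$ for independent $w,w'$.
Now use $(1-z)^{-1/2}\le1+z/2+z^2$ for $|z|\le1/4$, together with $\E t^2=1/d$ and $\E t^4\le3/d^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

We turn an arbitrary estimator into a test for the univariate problem.
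The test will have small size, and will reject on almost all paths on which the estimator is useful.

\emph{Step 1: a coupling.}
Let $P$ be the law of $(v,x_1,\dots,x_N)$, and let $Q$ be its law when $\xi=0$.
Put $u_j=x_j/|x_j|$ and $a_j=(v^\top u_j)^2$.
The density $dP/dQ$ is a function of $(a_jy_j)_j$.
Hence conditional laws given $(y,a)$ agree under $P$ and $Q$.
Under $Q$, the $u_j$ are independent, uniform, and independent of $(y,v)$.

Let $\beta_j$ be independent $\mathrm{Beta}((d-1)/2,(p-d)/2)$ variables, independent of everything else.
Their joint law is log-concave, since $3\le d\le p/2$.
Set $b_j=a_j+(1-a_j)\beta_j$.
Jointly with $(y,a)$, the $b_j$ are distributed as the squared lengths of the projections of the $u_j$ on a $d$-dimensional subspace containing $v$.
So under either measure, $(y_jb_j)_j$ has the corresponding law of $y^{(d)}$, and $(y_j(1-b_j))_j$ is an independent $\chi^2_{p-d}$ sample.
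Therefore
\begin{equation}\label{eq:tv}
P(\mathcal T)\le Q(\mathcal T)+\Delta_d\quad\text{for every event $\mathcal T$ determined by }(y,b).
\end{equation}

\emph{Step 2: spherical harmonics.}
Let $\phi^{(d)}_k$ be the orthonormal polynomials of $\mathrm{Beta}(d/2,(p-d)/2)$, and write $\phi_k=\phi_k^{(1)}$.
For an orthogonal projection $\Pi$ of rank $d$, the function $\phi_k^{(d)}(|\Pi u|^2)$ is a spherical harmonic of degree $2k$.
Indeed, averaging a polynomial of lower degree over $O(d)\times O(p-d)$ gives a polynomial in $|\Pi u|^2$ of degree below $k$, to which it is orthogonal.

Suppose that $\Pi v=v$, and average this harmonic over the rotations fixing $v$.
The result is a zonal harmonic, and hence a multiple of $\phi_k((v^\top u)^2)$.
Evaluating at $u=v$ shows that $\psi_k=\phi_k(1)\phi_k^{(d)}/\phi_k^{(d)}(1)$ satisfies
\begin{equation}\label{eq:unb}
\E\{\psi_k(b_j)\mid a_j\}=\phi_k(a_j).
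\end{equation}
For $k\ge1$, the standard normalization of Jacobi polynomials gives
\[
\phi_k^{(d)}(1)^2=\frac{((p-d)/2)_k}{(d/2)_k}\cdot\frac{(2k+p/2-1)(p/2)_{k-1}}{k!}.
\]
It follows that
\begin{equation}\label{eq:psi}
\E_Q\psi_k(b_j)^2=\frac{((p-1)/2)_k\,(d/2)_k}{((p-d)/2)_k\,(1/2)_k}\le(2d)^k .
\end{equation}

Let $\mathcal H_k$ be the span of the products $\prod_j\phi_{k_j}(a_j)$ with $\sum_jk_j=k$.
For $g\in\mathcal H_k$ of unit norm, write $g_v(u)=g(a)$.
Let $t=v^\top v'$, and let $\theta$ be a coordinate of a uniform unit vector in $\mathbb R^{p-1}$.
The Funk--Hecke formula and Laplace's integral for Gegenbauer polynomials give
\[
\E_u\phi_k((v^\top u_j)^2)\,\phi_l((v'^\top u_j)^2)=1_{\{k=l\}}\E_\theta\big(t+\ii\sqrt{1-t^2}\,\theta\big)^{2k}.
\]
By Lyapunov's inequality, $|\E_ug_vg_{v'}|\le\E_\theta\{t^2+(1-t^2)\theta^2\}^k$.
For independent uniform $v$ and $v'$, the variable in braces is $\mathrm{Beta}(1,p/2-1)$.
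Its $k$th moment is $k!/(p/2)_k\le(2k/p)^k$.
Thus $G^0=\E_vg_v$ and $G^1=\E_v(vv^\top g_v)$ satisfy
\begin{equation}\label{eq:G}
\E_u\|G^i\|_F^2\le(2k/p)^k,\qquad i=0,1 .
\end{equation}

\emph{Step 3: conditional moments of the estimator.}
Let $F$ have degree $K$, and fix $y$.
Then $F$ is a polynomial of degree at most $K$ in $(u_j)_j$.
If it vanishes identically, its conditional risk is one, and we let the events $\mathcal B$ and $\mathcal T$ below not occur for this $y$.
Otherwise write $F=s\tilde F$, where $s=s(y)>0$ and $\E_u\|\tilde F\|_F^2=1$.
Define
\[
h^0(a)=\E(\|\tilde F\|_F^2\mid y,a),\qquad h^1(a)=\E(|\tilde F^\top v|^2\mid y,a),
\]
and let $h^i_k$ be the component of $h^i$ in $\mathcal H_k$.
Then $h_0^0=1$ and $h_0^1=1/p$.
For $g\in\mathcal H_k$,
\[
\langle h^0,g\rangle=\E_u(\|\tilde F\|_F^2\,G^0),\qquad\langle h^1,g\rangle=\E_u\Tr(\tilde F\tilde F^\top G^1).
\]
Both vanish for $k>K$, because $G^i$ consists of products of harmonics of total degree $2k$.
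For $1\le k\le K$, Lemma \ref{lem:level} and \eqref{eq:G} give $\|h_k^i\|_{L^2(Q)}\le e(8K^3/p)^{k/2}$.

Obtain $\tilde h_k^i(b)$ from $h_k^i(a)$ by replacing every $\phi_l(a_j)$ with $\psi_l(b_j)$.
By \eqref{eq:unb} and \eqref{eq:psi}, with $\delta=(16K^3d/p)^{1/2}$,
\[
\E(\tilde h^i_k\mid y,a)=h_k^i(a),\qquad\E_Q\{(\tilde h_k^i)^2\mid y\}\le e^2\delta^{2k}.
\]

\emph{Step 4: the test.}
Put $\varepsilon=(K\delta)^{1/3}$.
We may assume that $\varepsilon\le1/4$, since the claim is otherwise trivial.
With $i\in\{0,1\}$ and $1\le k\le K$, define
\[
\mathcal B=\bigcup_{i,k}\{|h_k^i(a)|>\varepsilon^k\},\qquad\mathcal T=\bigcup_{i,k}\{|\tilde h_k^i(b)|>(\delta/\varepsilon)^k\}.
\]
Chebyshev's inequality gives $Q(\mathcal T)\le C\varepsilon^2$.

Given $(y,a)\in\mathcal B$, some $\tilde h_k^i$ is a polynomial of degree at most $k$ in $(\beta_j)_j$ whose mean exceeds $\varepsilon^k$ in absolute value.
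By (F2), $P(\mathcal T^c\mid y,a)\le CK\delta/\varepsilon^2=C\varepsilon$ on $\mathcal B$.
Together with \eqref{eq:tv}, this gives $P(\mathcal B)\le\Delta_d+C\varepsilon$.

Outside $\mathcal B$, we have $h^0\ge2/3$ and $h^1\le1/p+2\varepsilon\le3\varepsilon$.
There,
\[
\E(\|F-vv^\top\|_F^2\mid y,a)\ge1-2s\sqrt{h^1}+s^2h^0\ge1-h^1/h^0\ge1-C\varepsilon .
\]
Hence the risk is at least $1-\Delta_d-C\varepsilon$. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

Let $p\le S\le p^2$ and $\mathcal A=\{S_N\ge S\}$.
The variables $e_j$ and the events $\{j\le\tau\}$ are determined by $y_1,\dots,y_{j-1}$.
Also $e_j\le1$ and $S_\tau\le S+1$.

\emph{Step 1: detectability forces large forecasts.}
This step is a finite-sample form of the predictable criterion for absolute continuity (Kabanov et al., 1977).
Add independent $\chi^2_{d-p}$ variables to the $y_j$ to obtain $y'$ with the law of $y^{(d)}$.
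By Lemma \ref{lem:chi}, the conditional law of $y_j'$ given $(y_i,y_i')_{i<j}$ has $\chi^2$-divergence from $\chi^2_d$ at most
\[
\mu_j^2/(2d)+3\rho_j^2/d^2\le3e_j/d .
\]
Let $y''$ agree with $y'$ up to time $\tau$ and consist of fresh $\chi^2_d$ variables afterwards.
By the chain rule and convexity, its Kullback--Leibler divergence from the $\chi^2_d$ sample is at most $3(S+1)/d$.
Since $y''=y'$ outside $\mathcal A$, Pinsker's inequality gives
\begin{equation}\label{eq:A}
P(\mathcal A)\ge\Delta_d-C\sqrt{S/d}.
\end{equation}

\emph{Step 2: signal and noise in $M$.}
For $x\sim N(0,H)$,
\[
\E(e^{\ii t|x|^2}xx^\top)=\det(I-2\ii tH)^{-1/2}H(I-2\ii tH)^{-1}.
\]
Take $t=p^{-1/2}$ and $H=I+\xi_jvv^\top$, and put $\gamma=2\ii t/(1-2\ii t)$.
Then $\E\{\omega(y_j)x_jx_j^\top\mid\xi,v\}$ is a multiple of $I_p$ plus $vv^\top$ times
\[
\frac{\xi_j}{3\sqrt p}\,\mathrm{Im}\,(1-\gamma\xi_j)^{-3/2}=\frac{\xi_j^2}p\{1+O(p^{-1/2})\}.
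\]
Set $\Lambda_1=\sum_{j\le\tau}\mu_j\xi_j$ and $\Lambda_2=\sum_{j\le\tau}\rho_j\xi_j^2/p$.
The terms of $\Lambda_2$ are nonnegative, so
\[
M=\Lambda(vv^\top-I_p/p)+\Xi-(\Tr\Xi/p)I_p,\qquad\Lambda=\Lambda_1+\Lambda_2\{1+O(p^{-1/2})\}.
\]
Here $\Xi$ is the martingale part of $\sum_{j\le\tau}\{\mu_j+\rho_j\omega(y_j)\}x_jx_j^\top$ in the filtration $\mathcal F_j=\sigma(\xi,v,x_1,\dots,x_j)$.

Since $|\omega|\le C/\sqrt p$, the weights are bounded by $C\sqrt{e_j}$.
For a fixed unit vector $u$, the increments of $u^\top\Xi u$ therefore have conditional sub-exponential norm at most $C\sqrt{e_j}$.
Hence $\E\exp(zu^\top\Xi u)\le\exp(Cz^2S)$ for $|z|\le c$.
A union bound over a net gives
\[
P\big[\|\Xi\|_2>C\{\sqrt{S(p+x)}+p+x\}\big]\le e^{-x},\qquad x>0 .
\]
Consequently, $\big\|\|\Xi\|_2\big\|_{L^s}\le Cs\sqrt{pS}$ for $s\ge2$.

\emph{Step 3: the size of the signal.}
Let
\[
\pi_1(y)=y-p,\qquad\pi_2(y)=\{(y-p)^2-4(y-p)-2p\}/3 .
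\]
Given $\xi$, the variables $\pi_1(y_j)$ and $\pi_2(y_j)$ have means $\xi_j$ and $\xi_j^2$.
By (F1), their $L^s$ norms are at most $Cs\sqrt p$ and $Cs^2p$.
Consider the sums $\sum_{j\le\tau}\mu_j\pi_1(y_j)$ and $\sum_{j\le\tau}\rho_j\pi_2(y_j)/p$.
In the filtration $\mathcal F_j$, their compensators are $\Lambda_1$ and $\Lambda_2$.
In the filtration of $y$, their compensators are $\sum_{j\le\tau}\mu_j^2$ and $\sum_{j\le\tau}\rho_j^2/p$, which add up to $S_\tau$.

Each of the four resulting martingales has increments $\zeta_j$ with conditional $L^s$ norm at most $Cs^2\sqrt{pe_j}$.
By H\"older's inequality,
\[
\Big(\sum_{j\le\tau}\zeta_j^2\Big)^{s/2}\le(S+1)^{s/2-1}\sum_{j\le\tau,\,e_j>0}e_j^{1-s/2}|\zeta_j|^s .
\]
Burkholder's inequality, whose constant is at most $s$, then bounds the $L^s$ norm of each martingale by $Cs^3\sqrt{pS}$.
Since $S/\sqrt p\le\sqrt{pS}$, we obtain $\|\Lambda-S_\tau\|_{L^s}\le Cs^3\sqrt{pS}$.
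On $\mathcal A$ we have $|S_\tau-S|\le1$.
Thus $U=\|M/S-vv^\top\|_2\,1_{\mathcal A}$ satisfies
\begin{equation}\label{eq:U}
\|U\|_{L^s}\le Cs^3\sqrt{p/S},\qquad s\ge2 .
\end{equation}

\emph{Step 4: the estimators.}
By the Davis--Kahan theorem and \eqref{eq:U}, we have $\E(\hat v^\top v)^2\ge P(\mathcal A)-Cp/S$.
Taking $S=p^{2/3}d^{1/3}$ in \eqref{eq:A} proves the claim about $\hat v$.

Next let $l=\lceil\log p\rceil$ and $\varepsilon=(l^8p/d)^{1/3}$, which we may assume to be below a small constant.
Take $S=\varepsilon^2d=l^8p/\varepsilon$ and $F=(M/S)^l1_{\mathcal A}$.
This estimator has degree $2l$.
Expand the power into words in $vv^\top$ and $M/S-vv^\top$.
Every word containing $vv^\top$ has rank at most one, so
\[
\|F-vv^\top\|_F\,1_{\mathcal A}\le\sqrt p\,U^l+(1+U)^l-1 .
\]
By \eqref{eq:U}, $\|U\|_{L^{2l}}\le C\sqrt\varepsilon/l$.
As $\sqrt p\le e^{l/2}$, the right side has $L^2$ norm at most $C\sqrt\varepsilon$.
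The risk of $F$ is therefore at most $1-P(\mathcal A)+C\varepsilon\le1-\Delta_d+C\varepsilon$. \qed

\subsection{Proof of Proposition \ref{prop:ex}}

Put $\theta=ha^2/d$.
By Lemma \ref{lem:chi}, one plus the $\chi^2$-divergence of $y^{(d)}$ from its null law is at most
\[
\big[1+\varpi^2\{\cosh(\theta/2)e^{3\theta^2}-1\}\big]^G .
\]
This tends to one when $\theta(1+\varpi\sqrt G)\to0$.

For the converse, let $T_i$ be the sum of $(y_j^{(d)}-d)/\sqrt{2hd}$ over spell $i$.
Write $T_i=m_i+\zeta_i$, where $m_i=\E(T_i\mid\xi)\in\{0,\pm\sqrt{\theta/2}\}$.
Given $\xi$, the $\zeta_i$ are independent and centered, with bounded sub-exponential norms.
Unconditionally, $\E\zeta_i^2\ge1$, with equality under the null.

Along subsequences, either $\theta/\log^2G\to\infty$ or $\theta\varpi\sqrt G\to\infty$.
In the first case, $\max_i|T_i|$ separates the hypotheses, because $\max_i|\zeta_i|=O_p(\log G)$ and some $m_i$ is nonzero with probability tending to one.
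In the second case, $\sum_iT_i^2$ is $G+O_p(\sqrt G)$ under the null.
Under the alternative it is at least $G+(1+o_p(1))G\varpi\theta/2-O_p(\sqrt G)$. \qed

\subsection{Proof of Proposition \ref{prop:sv}}

Substitute the value of \eqref{eq:sv} at time $k-1$ into \eqref{eq:sv}.
The equation becomes $\Sigma=\alpha_0\alpha_0^\top+R+\mathcal K\Sigma$, where
\[
(\mathcal K\Sigma)_t=\alpha_1\Big\{(1-u)\Psi_{k-1}+\int_{k-1}^t\Sigma_s\,ds\Big\}\alpha_1^\top+\sum_{j=2}^q\alpha_j\{(1-u)\Psi_{k-j}+u\Psi_{k-j+1}\}\alpha_j^\top .
\]
Each pair of braces is an average of $\Sigma$ over $[t-q-1,t]$, with a probability density bounded by one.
Thus $\mathcal K$ preserves positive semidefiniteness and is a contraction for $\sup_t\big\|\|\Sigma_t\|_2\big\|_{L^s}$, for every $s\ge1$.
The solution is $\sum_{l\ge0}\mathcal K^l(\alpha_0\alpha_0^\top+R)$.
Its $l$th term decays geometrically and depends only on the increments of $B^1$ in $[t-l(q+1)-1,t]$.
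This gives stationarity, ergodicity, the degree and the covariance bound.
Continuity and the moments of the supremum follow from the equation.

Let $A_1(H)=\alpha_1H\alpha_1^\top$.
Solving the linear differential equation for $\int_{k-1}^t\Sigma_s\,ds$ shows that $\Psi_k$ is an affine function of $\Psi_{k-1},\dots,\Psi_{k-q}$ plus $\int_0^1e^{(1-u)A_1}R_{k-1+u}\,du$.
Pair this integral with a symmetric matrix $H\ne0$, and put $H_s=(1-s)e^{(1-s)A_1^*}H$.
The resulting quadratic form in $B^1$ has kernel $\nu(\int_{u\vee u'}^1H_s\,ds)\nu^\top$, which is not identically zero.
This proves (b).

For a unit vector $w$, both $w^\top\Psi_kw$ and $\Tr\Psi_k-w^\top\Psi_kw$ are constants plus nonnegative quadratic forms in $B^1$.
Such forms have nonnegative covariance.
Hence $\Cov(\Tr\Psi_k,w^\top\Psi_kw)\ge\mathrm{Var}(w^\top\Psi_kw)>0$, which is (c). \qed

\subsection{Proof of Theorem \ref{thm:sv}(a) and (b)}

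Write $x_{kj}=\sqrt\lambda\,Vz_{kj}+g_{kj}$, where $z_{kj}$ is the pre-averaged factor return.
The $g_{kj}$ are independent $N(0,\Theta_j)$ vectors, independent of the factor.
The matrices $\Theta_j$ do not depend on $k$, and $\|\Theta_j\|_2\le1+3\eta m/b^2\le4$.
Therefore
\begin{equation}\label{eq:dec}
\hat\Gamma_k^{(i)}=\Theta^{(i)}+\lambda V\Psi_k^{(i)}V^\top+E_k^{(i)},
\end{equation}
where $\Theta^{(i)}$ and $\Psi_k^{(i)}$ are the corresponding averages of $\Theta_j$ and $z_{kj}z_{kj}^\top$.
Given the factor path, the $E_k^{(i)}$ are independent and centered.

Given $\Sigma$, the $z_{kj}$ are independent Gaussian vectors whose covariances are averages of $\Sigma_t$ over their blocks.
Since $J\to\infty$, Proposition \ref{prop:sv}(a) gives $\Psi_k^{(i)}-\Psi_k\to0$ in every $L^s$, uniformly in $k$.

Condition on the factor path and fix $f$.
For a unit vector $u$, the variable $\sum_kf_ku^\top E_k^{(2)}u$ is a Gaussian variable plus a weighted sum of centered $\chi^2_1$ variables.
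By Bernstein's inequality and a net, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:bern}
\Big\|\sum_kf_kE_k^{(2)}\Big\|_2\le C\Big\{\frac{p+x}J\sum_kf_k^2(1+\Tr\Psi_k^{(2)})\Big\}^{1/2}+C\,\frac{p+x}J\max_k|f_k| .
\end{equation}
Note that $p/J\asymp\lambda^2n_*$.

\emph{The trace estimator.}
Let $f_k$ be the centered traces, so that $\Theta^{(1)}$ and $\Theta^{(2)}$ cancel.
We have $\|\Tr E_k^{(1)}\|_{L^4}\le C\sqrt{p/J}$, and hence $\|f_k\|_{L^4}\le C\lambda(1+\sqrt{n_*})$.
By the ergodic theorem and conditional independence,
\[
\frac1n\sum_kf_k\Psi_k^{(2)}=\lambda\big\{\Cov(\Tr\Psi_1,\Psi_1)+o_p(1)+O_p(\sqrt{n_*/n})\big\}.
\]
Given the factor path, $f$ is independent of the $E_k^{(2)}$, so \eqref{eq:bern} applies.
Using $\max_k|f_k|\le(\sum_kf_k^4)^{1/4}$, we get
\[
\Big\|\frac1n\sum_kf_kE_k^{(2)}\Big\|_2=O_p\Big[\lambda^2(1+\sqrt{n_*})\big\{\sqrt{n_*/n}+n_*n^{-3/4}\big\}\Big].
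\]
This is $o_p(\lambda^2)$ when $n_*=o(\sqrt n)$.
Proposition \ref{prop:sv}(c) and the Davis--Kahan theorem give consistency.

\emph{The search estimator.}
The norm of $n^{-1}\sum_k(f_k-\bar f)E_k^{(2)}$ is convex in $f$, so its maximum over $[-1,1]^n$ is attained at a vertex.
Apply \eqref{eq:bern} with $x=n$ to the $2^n$ centered vertices.
Since $(p+n)/(n\kappa)\to0$, uniformly in $f$,
\[
\mathbb T(f)=\lambda V\Big\{\frac1n\sum_k(f_k-\bar f)\Psi_k\Big\}V^\top+o_p(\lambda).
\]
Let $f_k$ be $(\Tr\Psi_k-\E\Tr\Psi_k)/C_0$ truncated to $[-1,1]$.
For a large fixed $C_0$, Proposition \ref{prop:sv}(c) shows that the matrix in braces has a positive definite limit.
The maximal $r$th eigenvalue is therefore at least $c\lambda$ with probability tending to one.
At the maximizer, the matrix in braces then has all eigenvalues above $c/2$, and the Davis--Kahan theorem applies.

\emph{Prediction.}
The matrix $O=\hat V^\top V$ satisfies $O^\top O=I_r+o_p(1)$ and $\|\hat VO-V\|_F=o_p(1)$.
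Given the factor path, $\hat V$ is independent of the $E_k^{(2)}$ in the second half of the sample.
By \eqref{eq:dec}, on those days $\lambda^{-1}\hat V^\top\hat\Gamma_k^{(2)}\hat V$ equals $O\Psi_kO^\top$, plus a matrix free of $k$, plus an error with $L^2$ norm $o(1)+O(\kappa^{-1/2})$ uniformly in $k$.
Least squares with an intercept is equivariant under shifts and invertible linear maps.
By Proposition \ref{prop:sv}(b), the covariance matrix of the lagged regressors is nonsingular.
The ergodic theorem now gives $\hat H=OV^\top D_{n+1}VO^\top+o_p(\lambda)$, which proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:sv}(c) and (d)}

Let $N=nm$, and let $\Upsilon$ be the $N$-by-$N$ tridiagonal matrix with entries $(-1,2,-1)$.
Put $T=(I+\eta m\Upsilon)^{-1}\preceq I$.
We have $T_{ii}=\sup_x(2x_i-x^\top T^{-1}x)$, which is at most the same supremum over doubly infinite sequences.
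Hence
\begin{equation}\label{eq:T}
T_{ii}\le\frac1{2\pi}\int_{-\pi}^\pi\frac{d\theta}{1+2\eta m(1-\cos\theta)}=(1+4\eta m)^{-1/2}\le m_*/m .
\end{equation}

Multiply the $N$-by-$p$ matrix of observed returns on the left by $\sqrt m\,T^{1/2}$, and call the result $\mathbb X$.
This map is invertible and preserves degrees.
Under \eqref{eq:lf}, given $(V,\Sigma)$, the components of $\mathbb X$ orthogonal to $V$ are standard normal.
They are independent of $\mathbb XV\sim N(0,I_{Nr}+A)$, where
\[
A=(T^{1/2}\otimes I_r)\,\mathrm{Diag}(\xi_1,\dots,\xi_N)\,(T^{1/2}\otimes I_r),\qquad
\xi_i=\lambda m\int_{(i-1)/m}^{i/m}(\Sigma_t-\E\Sigma_t)\,dt .
\]
We have $A\succeq-I/2$ and $\E A^2\preceq C\lambda^2\,T\otimes I_r$.
For an independent copy $A'$, \eqref{eq:T} gives
\begin{equation}\label{eq:AF}
\E\|A\|_F^2\le Cn\kappa,\qquad\E\|AA'\|_F^2=\Tr\{(\E A^2)^2\}\le Cn\kappa^2 .
\end{equation}

Next, $\Tr(AA')=\sum_{i,j}T_{ij}^2\Tr(\xi_i\xi_j')$.
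The row sums of $(T_{ij}^2)$ are at most $m_*/m$, and hence so is its spectral norm.
By Proposition \ref{prop:sv}(a), any fixed entry of $(\xi_i)_i$ is a centered vector whose covariance matrix has squared Frobenius norm at most $C\lambda^4nm^2$.
Therefore
\begin{equation}\label{eq:trA}
\E\{\Tr(AA')\}^2\le Cn\kappa^2 .
\end{equation}

Let $Q$ make $\mathbb X$ standard normal and independent of $V$.
Let $\ell_k$ be the element of the Gaussian chaos of order $2k$ on $\mathbb R^{Nr}$ that represents the functional $g\mapsto\E g(\mathbb XV)$ on that chaos.
The functional vanishes on odd chaoses by symmetry.
For every polynomial $\Phi$ of degree at most $2K$,
\begin{equation}\label{eq:exp}
\E\{\Phi(\mathbb X)\mid V\}=\sum_{k=0}^K\E_Q\{\Phi(\mathbb X)\ell_k(\mathbb XV)\mid V\}.
\end{equation}

For fixed $A$, the Hermite moments of order $2k$ are homogeneous polynomials of degree $k$ in $A$.
By (F3), $\|\ell_k\|^2$ is therefore the expected coefficient of $z^k$ in
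\[
\det(I-zAA')^{-1/2}=\exp\Big[\sum_{l\ge1}\frac{z^l}{2l}\Tr\{(AA')^l\}\Big].
\]
Let $U=|\Tr(AA')|+\|AA'\|_F$.
Then $|\Tr\{(AA')^l\}|\le U^l$ for all $l$, so this coefficient is at most $U^k$.
The entries of $AA'$ are Gaussian polynomials of degree four.
By (F1), \eqref{eq:AF} and \eqref{eq:trA},
\[
\|\ell_k\|^2\le(Ck^2\sqrt n\,\kappa)^k .
\]

For an independent copy $V'$, the chaos isometry gives
\[
|\E_Q\{\ell_k(\mathbb XV)\ell_k(\mathbb XV')\mid V,V'\}|\le\|V^\top V'\|_2^{2k}\|\ell_k\|^2 .
\]
Also $\E\|V^\top V'\|_F^{2k}\le(2r^2k/p)^k$.
Thus both $\E_V\ell_k(\mathbb XV)$ and $\E_V\{VV^\top\ell_k(\mathbb XV)\}$ have squared $L^2(Q)$ norm at most $(Ck^3\sqrt n/n_*)^k$.

Normalize $\E_Q\|F\|_F^2=1$, so that $\E_Q\|V^\top F\|_F^2=r/p$.
By \eqref{eq:exp} and Lemma \ref{lem:level},
\[
\big|\E\|F\|_F^2-1\big|+\big|\E\|V^\top F\|_F^2-r/p\big|\le2e\sum_{k\ge1}(CK^5\sqrt n/n_*)^{k/2}\to0 .
\]
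As $p=n_*\kappa\to\infty$, the first claim of (c) follows.
If the columns of $D$ lie in the span of $V$, then $|\Tr(F^\top D)|\le\|V^\top F\|_F\|D\|_F$.
The Cauchy--Schwarz inequality gives the second claim.

For (d), use $x-\log(1+x)\le x^2$ for $x\ge-1/2$, convexity, and \eqref{eq:AF}.
They show that the law of $(V,\mathbb X)$ has Kullback--Leibler divergence at most $Cn\kappa$ from $Q$.
Under $Q$, the estimator $\hat V$ is independent of the uniform matrix $V$, so $\E_Q\exp(cp\|\hat V^\top V\|_F^2)\le2$.
The entropy inequality gives
\[
cp\,\E\|\hat V^\top V\|_F^2\le Cn\kappa+\log2=o(p).
\]
This proves (d). \qed

\subsection{Proof of Theorem \ref{thm:nd}}

(a) By \eqref{eq:dec}, the matrix is the sum of a signal with centered columns $\lambda V\Psi_k^{(2)}V^\top w$ and a noise with centered columns $E_k^{(2)}w$.
For nonzero $a,a'\in\mathbb R^r$, the symmetric matrix $aa'^\top+a'a^\top$ is nonzero.
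So Proposition \ref{prop:sv}(b) gives $\mathrm{Var}(a^\top\Psi_ka')\ge c|a|^2|a'|^2$.
The $r$th singular value of the signal is therefore at least $c\lambda\sqrt n\,|V^\top w|$ with probability tending to one.

For the noise, we have
\[
E_k^{(2)}w=\frac2J\sum_{j\text{ even}}\big\{\sqrt\lambda\,Vz_{kj}(w^\top g_{kj})+g_{kj}(w^\top x_{kj})-\Theta_jw\big\}.
\]
Condition on the factor path and on all $w^\top g_{kj}$.
The vectors $E_k^{(2)}w$ are then independent and Gaussian, with covariance at most $Cs_kI_p/J$, where $s_k=w^\top\hat\Gamma_k^{(2)}w$.

Their conditional means are obtained by replacing $g_{kj}$ with
\[
\Theta_jw\,(w^\top g_{kj})/(w^\top\Theta_jw),
\]
or with zero if $\Theta_jw=0$.
Given the factor path, the resulting summands are independent and centered.
They have bounded second moments, since $|\Theta_jw|^2\le4w^\top\Theta_jw$.
So the matrix of conditional means has Frobenius norm $O_p(\sqrt{n/J})$.

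By Chevet's inequality, the remainder has spectral norm
\[
O_p\Big[J^{-1/2}\Big\{\Big(\sum_ks_k\Big)^{1/2}+\big(p\max_ks_k\big)^{1/2}\Big\}\Big].
\]
All moments of $s_k$ are bounded, so $\max_ks_k=O_p(n^{\varepsilon/2})$.
Centering does not increase the norm.
Relative to $\lambda\sqrt n$, the noise is thus $O_p(\kappa^{-1/2}+n^{-\varepsilon/4})$, and the leading singular subspace is consistent.

(b) Condition on $v_1,\dots,v_{r-1}$ and on the returns in these directions.
By independence, the remaining returns follow \eqref{eq:lf} with one factor in dimension $p-r+1$.
The projection of $F$ on this subspace is a polynomial of degree at most $K$ in those returns.
Apply the uniform bound of Theorem \ref{thm:sv}(c) and integrate. \qed

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbe, E., Boix-Adser\`a, E., and Misiakiewicz, T. (2022). The merged-staircase property. \emph{Conference on Learning Theory}.

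A\"it-Sahalia, Y. and Xiu, D. (2017). Using principal component analysis to estimate a high dimensional factor model with high-frequency data. \emph{J. Econometrics}, 201.

Auddy, A. and Yuan, M. (2025). Large-dimensional independent component analysis: statistical optimality and computational tractability. \emph{Ann. Statist.}, 53.

Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{Proc. Natl. Acad. Sci. USA}, 89.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.}, 8.

Cardoso, J.-F. (1989). Source separation using higher order moments. \emph{Proc. ICASSP}.

Dai, C., Lu, K., and Xiu, D. (2019). Knowing factors or factor loadings, or neither? \emph{J. Econometrics}, 208.

Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. FOCS}.

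Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Ann. Statist.}, 52.

Fan, J., Liao, Y., and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{J. R. Stat. Soc. B}, 75.

Han, Y., Chen, R., Yang, D., and Zhang, C.-H. (2024). Tensor factor model estimation by iterative projection. \emph{Ann. Statist.}, 52.

Hopkins, S. (2018). \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University.

Hopkins, S., Schramm, T., Shi, J., and Steurer, D. (2016). Fast spectral algorithms from sum-of-squares proofs. \emph{Proc. STOC}.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Kabanov, Y., Liptser, R., and Shiryaev, A. (1977). On the question of absolute continuity and singularity of probability measures. \emph{Math. USSR-Sb.}, 33.

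Kim, D. and Fan, J. (2019). Factor GARCH-It\^o models for high-frequency data with application to large volatility matrix prediction. \emph{J. Econometrics}, 208.

Kim, D., Song, X., and Wang, Y. (2020). Unified discrete-time factor stochastic volatility and continuous-time It\^o models for combining inference based on low-frequency and high-frequency. arXiv:2006.12039.

Kunisky, D., Wein, A., and Bandeira, A. (2022). Notes on computational hardness of hypothesis testing. In \emph{Mathematical Analysis, its Applications and Computation}. Springer.

Li, Z. (2026). Algorithmic contiguity from low-degree heuristic II: predicting detection-recovery gaps. arXiv:2604.17410.

Mao, C. and Wein, A. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

Matilainen, M., Nordhausen, K., and Oja, H. (2015). New independent component analysis tools for time series. \emph{Statist. Probab. Lett.}, 105.

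Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. \emph{J. Econometrics}, 168.

Podolskij, M. and Vetter, M. (2009). Estimation of volatility functionals in the simultaneous presence of microstructure noise and jumps. \emph{Bernoulli}, 15.

Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. \emph{Adv. Neural Inf. Process. Syst.}, 27.

Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 50.

Tan, Y. S. and Vershynin, R. (2018). Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods. \emph{Conference on Learning Theory}.

Tao, M., Wang, Y., Yao, Q., and Zou, J. (2011). Large volatility matrix inference via combining low-frequency and high-frequency approaches. \emph{J. Amer. Statist. Assoc.}, 106.

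Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. \emph{IEEE Trans. Inform. Theory}, 64.
\par}

\end{document}
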